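\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}
\newcommand{\vt}{\boldsymbol}
\newcommand{\G}{\mathcal G}
\newcommand{\F}{\mathbb F}
\newcommand{\K}{\mathbb K}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\prob}{prob}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\Sol}{Sol}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{\LARGE\bf What network size computation reveals about the topology:\\
A Galois-theoretic analysis of one node's trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anonymous agents can find their number $n$ by running a random linear system over a finite field $\F_q$ and identifying its order. We ask what else the trajectory of one node discloses when $q$ is large. With the random edge weights of Garin and Yuan, it discloses essentially nothing: on every strongly connected graph its law is close to one that depends only on $n$ and $q$, provided that the characteristic exceeds $n$ and messages have about $5n\log_2 n$ bits. If only the self-loops are random, so that no edge labels are needed, the opposite holds. For odd $q$, any agent can recover any connected undirected graph, and its own position, by exhaustive search from a single run. The worst-case message length needed for this is $n^2/2+O(n\log n)$ bits. One more random number per node restores privacy on such graphs, against an agent that receives only the sum of its neighbors' states. The recovery results rest on a theorem about the additive inverse eigenvalue problem. In characteristic other than two, for every connected undirected graph, the Galois group acts on the $n!$ solutions, taken modulo graph automorphisms, as the full symmetric group. These actions are independent for non-isomorphic graphs.
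\end{abstract}

\section{Introduction}
Garin and Yuan \cite{GY} showed how agents without identifiers can count themselves. The agents draw random weights in a finite field and run a linear iteration. Each of them then reads the network size from the Hankel matrices of its own trajectory. The method, which builds on structural controllability over finite fields \cite{SH}, preserves privacy in the sense that no identifier is transmitted. However, the trajectory consists of $2n$ independent-looking field elements, and the algorithm uses only a rank. This paper asks what the remaining data say about the graph. The question is tied to one left aside in \cite{GY}: their agents must label their incoming edges, and a version without such labels is mentioned but not constructed.

Earlier work on hiding a topology is of two kinds. In control theory, one studies which networks are consistent with given measurements \cite{Bras,GL}, or adds feedback to destroy identifiability \cite{LHHD}. In cryptography, one designs protocols whose transcripts do not depend on the graph \cite{MOR,BBC}. We apply a statistical criterion of the second kind to a plain linear iteration. On the side of recovery, counting walks from one vertex does not determine every graph, and almost every tree has a vertex where it fails \cite{FKVZ}. We show that random self-loops remove all such ambiguity, even though an agent does not know the loops of the others.

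The underlying algebraic problem is to choose the diagonal of a matrix so as to obtain a prescribed spectrum. Friedland \cite{Fr} proved that it has generically $n!$ solutions. Their behavior for large diagonals is studied in \cite{Ka,Sa}, and the solutions for special spectra in \cite{CFK,FF}. To our knowledge, the Galois group of these solutions had not been determined for general graphs, nor compared between graphs. We find it, modulo automorphisms, for all connected undirected graphs at once. Obtaining transpositions from simple branch points is a classical strategy \cite{Ha}. The new step is to show that one local branch of the branch locus determines the whole labeled graph, up to exchanging two vertices. The passage from Galois groups to statistics over finite fields is also classical \cite{BSD}. For characteristic polynomials of dense random matrices, see \cite{HS}.

Sect.~\ref{sec:hide} gives two designs that hide the topology. Sect.~\ref{sec:leak} states the Galois theorem and applies it to a design that discloses the topology. Sect.~\ref{sec:disc} contains an example and the limits of the results. All proofs are in the appendix.

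\subsection{Problem setup}
Let $\G$ be a strongly connected directed graph on $n\ge3$ nodes. An undirected edge is a pair of opposite directed edges. Self-loops are always available and are not counted as edges, so the adjacency matrix $S=S_\G$ has zero diagonal. The agents run
\[ \vt x(k+1)=A\,\vt x(k) \]
over $\F_q$, with $\vt x(0)$ uniform and independent of $A$. We compare three choices of $A$. In each, all parameters are independent and uniform in $\F_q$.
\begin{itemize}
\item \emph{Edge design.} The diagonal $\vt a$ of $A$ is random, and so is the weight of each directed edge. This is the algorithm of \cite{GY}.
\item \emph{Loop design.} $A=\diag(\vt a)+S$.
\item \emph{Gain design.} $A=\diag(\vt a)+\diag(\vt b)S$.
\end{itemize}
The last two need no edge labels, because a node uses only the sum of the states it receives.

Fix a node $r$. A \emph{listener} records its broadcasts, namely the sequence $y=(x_r(k))_{k\ge0}$. The \emph{agent} $r$ also knows its own parameters and the sums it receives. Its view is $(y,a_r)$ in the loop design and $(y,a_r,b_r)$ in the gain design. The received sums are functions of this view, except when $b_r=0$, which has probability $1/q$. We do not treat observers who record several nodes separately.

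\subsubsection*{Notation}
We write $\chi_A(t)=\det(tI-A)=t^n+c_1t^{n-1}+\dots+c_n$. The matrix $B^\circ$ is $B$ with its diagonal set to zero. Distances between laws are in total variation. A graph is \emph{asymmetric} if its automorphism group is trivial.

\section{The trajectory as a random characteristic polynomial}
\label{sec:hide}

\subsection{The main idea}
For a monic $f$ of degree $n$, let $Y_f$ be the $n$-dimensional space of sequences satisfying the linear recurrence with characteristic polynomial $f$. Let $H_n=(y(i+j))_{0\le i,j<n}$.

\begin{proposition}\label{prop:basic}
In all three designs, with probability at least $1-n^2/q$, the pair $(A,\vt e_r^T)$ is observable and $H_n$ is invertible. In that case $y$ determines $n$ and $\chi_A$. Conditionally on any parameters for which the pair is observable, $y$ is uniform in $Y_{\chi_A}$. \hfill$\square$
\end{proposition}

For the edge design, this probability bound is due to \cite{GY}. Thus every design allows counting, and a listener learns $\chi_A$ and essentially nothing more. Privacy depends on how the law of $\chi_A$ varies with $\G$.

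\subsection{Designs that hide the topology}
Let $\mathcal U_n$ be the law of a uniform element of $Y_f$, where $f$ is a uniform monic polynomial of degree $n$. It can be sampled without knowing the graph.

\begin{theorem}\label{thm:hide}
Let $0<\gamma\le1$ and $q\ge(2\,n!/\gamma)^5$.

(a) In the edge design, if $\G$ is strongly connected and the characteristic exceeds $n$, the law of $y$ is within $\gamma$ of $\mathcal U_n$.

(b) In the gain design, if $\G$ is undirected and connected, the law of $(y,a_r,b_r)$ is within $\gamma$ of the product of $\mathcal U_n$ and the uniform law on $\F_q^2$. \hfill$\square$
\end{theorem}

Messages of $O(n\log n)$ bits therefore suffice. In part (a) this order cannot be lowered.

\begin{proposition}\label{prop:cycle}
For the edge design on the directed cycle and $q\ge n^2$, the law of $y$ is at distance at least $1-2q/n!-n/q$ from $\mathcal U_n$. \hfill$\square$
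\end{proposition}

\section{Topology recovery as an inverse eigenvalue problem}
\label{sec:leak}
In the loop design, $n$ random parameters produce $n$ coefficients. The map $\vt a\mapsto\chi_A$ is then a finite cover, and we show that this cover retains the graph.

\subsection{The Galois group}
The result allows fixed edge weights. Let $\K$ be a field of characteristic other than $2$. Let $\Omega\subset\K\setminus\{0\}$ satisfy $\Omega\cap(-\Omega)=\emptyset$; examples are $\{1\}$ and the positive reals. A \emph{weighted graph} is a symmetric $n\times n$ matrix $S$ with zero diagonal and entries in $\Omega\cup\{0\}$.

Let $f$ be the monic polynomial of degree $n$ with indeterminate coefficients $c_1,\dots,c_n$. Put $K=\K(c_1,\dots,c_n)$ and
\[ \Sol(S)=\{\vt a\in\overline K^{\,n}:\ \chi_{\diag(\vt a)+S}=f\}. \]
This set has $n!$ elements. The group $\Aut(S)$ acts freely on it by permuting coordinates, and this action commutes with the Galois action.

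\begin{theorem}\label{thm:galois}
Let $S_1,\dots,S_m$ be pairwise non-isomorphic connected weighted graphs on $n$ nodes. Every permutation of $\Sol(S_1)/\Aut(S_1)$ is induced by an automorphism of $\overline K$ over $K$ that fixes $\Sol(S_2),\dots,\Sol(S_m)$ pointwise. Hence the Galois group acts on the sets $\Sol(S_i)/\Aut(S_i)$ as
\[ \prod_{i=1}^m \mathrm{Sym}\big(n!/|\Aut(S_i)|\big). \]
\hfill$\square$
\end{theorem}

For a connected asymmetric graph, the group is thus the symmetric group on $n!$ points. No genericity of the edge weights is assumed.

\subsection{Recovery by an agent, from one run}
An agent knows $\chi_A$ and $a_r$. These $n+1$ numbers depend on $n$ parameters, so they satisfy a relation. Let $P_{\G,r}(\vt c,x)$ be the minimal polynomial of $a_r$ over the field generated by the coefficients $\vt c$ of $\chi_{\diag(\vt a)+S}$, with $\vt a$ indeterminate. It lies in $\F_q[\vt c,x]$ and can be computed by elimination.

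Let $\mathcal C$ be a family of connected undirected graphs on $\{1,\dots,n\}$, closed under relabeling.

\begin{algorithm}
\caption{Recovery by agent $r$ in the loop design}\label{algo}
\begin{algorithmic}[0]
\State Compute $n$ and the coefficients $\vt c$ of $\chi_A$ from $y$
\State List the rooted graphs $(\G',r')$ with $\G'\in\mathcal C$, up to isomorphism
\State Return one for which $P_{\G',r'}(\vt c,a_r)=0$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:agent}
Consider the loop design with $q$ odd.

(a) For every $\G\in\mathcal C$ and every $r$, Algorithm~\ref{algo} returns $(\G,r)$, up to isomorphism, with probability at least
\[ 1-\frac{n^2+n|\mathcal C|}{q}. \]
In particular, if $\log_2q\ge\binom n2+2\log_2n$, every connected undirected graph is recovered with probability at least $1-2/n$.

(b) Let $\G$ be uniform among the isomorphism classes of connected undirected graphs. If $\log_2q\le\binom n2-3n\log_2n$, any rule based on $(y,a_r)$ finds $\G$ with probability tending to $0$ as $n\to\infty$. \hfill$\square$
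\end{theorem}

For trees or graphs of bounded degree, $\log|\mathcal C|=O(n\log n)$. Recovery then takes place at the same order of message length at which the other two designs hide the graph.

\subsection{Recovery by a listener, from several runs}
A listener does not know $a_r$, so it has no relation to test. It can still use repeated runs, such as those proposed in \cite{GY} to raise the success rate.

\begin{theorem}\label{thm:listener}
Consider the loop design on connected undirected graphs, and let $q\to\infty$ through odd prime powers.

(a) For two non-isomorphic asymmetric graphs on $n$ nodes, the distance between the laws of $y$ tends to $\frac12\E|Z_n-Z_n'|$. Here $Z_n,Z_n'$ count the fixed points of two independent uniform permutations of $n!$ points. As $n\to\infty$, this value tends to $0.5237\ldots$

(b) From $M$ independent runs, a listener can identify every graph on $n$ nodes, up to isomorphism, with error probability at most $2^{\binom n2}(2/3)^M+o(1)$.

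(c) Let $Z$ be Poisson with mean $1$, and put
\[ \kappa=\frac1{2\,\E[Z\log_2Z]}=0.604\ldots \]
Fix $\gamma>0$, let $\G$ be uniform among isomorphism classes, and let first $q\to\infty$ and then $n\to\infty$. The best probability of identifying $\G$ tends to $1$ if $M\ge(\kappa+\gamma)n^2$, and to $0$ if $M\le(\kappa-\gamma)n^2$. \hfill$\square$
\end{theorem}

\section{Example and discussions}
\label{sec:disc}
Take $n=3$ and $f=\chi_A$ in the loop design. On the path, the loop weight $x$ of the middle node satisfies
\[ f(x)+3x+c_1=0. \]
On the triangle, the loop weight of each node satisfies
\[ f(x)+3x+c_1+2=0. \]
In odd characteristic, a node of degree two can therefore tell whether its neighbors are adjacent. Theorem~\ref{thm:agent} shows that such a test exists for any two non-isomorphic connected rooted graphs on $n$ nodes.

The example also shows that Theorem~\ref{thm:galois} fails in characteristic $2$, where the two cubics coincide. The assumptions of symmetry and $\Omega\cap(-\Omega)=\emptyset$ cannot simply be dropped either. Transposing $S$, or conjugating it by a diagonal sign matrix, does not change $\chi_A$.

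For a designer who wants to remove edge labels, the gain design costs one more multiplication per node and round than the loop design, and it hides the graph in our model. Three limits should be kept in mind.
\begin{itemize}
\item Our fields are much larger than those simulated in \cite{GY}. We do not know whether a field of polynomial size suffices in Theorem~\ref{thm:hide} for undirected graphs.
\item The recovery rules use exhaustive search. We make no claim about efficient recovery.
\item Theorem~\ref{thm:hide} does not cover an agent that stores the separate messages of its neighbors, as an agent in the edge design can.
\end{itemize}

\appendix[\textbf{Proofs}]
We use the following fact throughout \cite{Fr}. As a polynomial in the diagonal $\vt a$, the coefficient $c_j$ is $(-1)^j$ times the $j$th elementary symmetric function, plus terms of lower degree. By induction on the degree, the polynomial ring in all parameters is a finite module over the subring generated by $\vt c$ and the off-diagonal parameters. Thus the map
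\begin{equation}\label{eq:finite}
\text{parameters}\mapsto(\chi_A,\ \text{off-diagonal parameters})
\end{equation}
is finite. By B\'ezout's theorem, its fibers have at most $n!$ points.

\medskip
\textbf{Proof of Prop.~\ref{prop:basic}}:
Let $O$ have rows $\vt e_r^TA^k$ and let $C$ have columns $A^k\vt x(0)$, for $0\le k<n$. Then $H_n=OC$.

Consider $\diag(\vt a)+\eps S$ over $\F_q(\vt a)[[\eps]]$. For each $j$ it has a simple eigenvalue congruent to $a_j$, with an eigenvector congruent to $\vt e_j$, modulo $\eps$. If $\ell$ is the distance from $j$ to $r$, induction on $\ell$ shows that the $r$th entry of this eigenvector is
\[ \eps^\ell\sum_{\pi}\prod_{v\in\pi,\,v\ne j}\frac1{a_j-a_v}+O(\eps^{\ell+1}), \]
where $\pi$ runs over the shortest paths from $j$ to $r$. Distinct shortest paths have distinct vertex sets, so the sum is non-zero in every characteristic. Hence the pair is observable.

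By homogeneity in $(\vt a,\eps)$, $\det O$ is a non-zero polynomial in the loop design. The same holds in the other designs, which specialize to it. An observable matrix is cyclic, so $\det C$ is a non-zero polynomial too. The product has degree at most $n^2$, and the Schwartz--Zippel lemma gives the bound.

If $H_n$ is invertible, the minimal polynomial of $y$ is $\chi_A$. If $O$ is invertible, $\vt x(0)\mapsto y$ is a bijection onto $Y_{\chi_A}$. \hfill$\blacksquare$

\medskip
\textbf{Proof of Theorem~\ref{thm:hide}}:
We need the following estimate \cite[Thm.~7.1]{CM}. If $V$ is an absolutely irreducible affine variety over $\F_q$, of dimension $s>0$ and degree $D$, and $q>2(s+1)D^2$, then
\[ \big||V(\F_q)|-q^s\big|\le D^2q^{s-1/2}+5D^{13/3}q^{s-1}. \]

\begin{lemma}\label{lem:equi}
Let $\Phi:\mathbb A^m\to\mathbb A^e$ be a polynomial map over $\F_q$, with $m\le n^2$, whose components have degrees with product at most $n!$. Suppose that some $e\times e$ minor of its Jacobian is non-zero, of degree at most $n^2$. Let $U$ be the open set where the Jacobian has rank $e$, and suppose that the generic fiber of $\Phi|_U$ is geometrically irreducible. If $q\ge(2\,n!/\gamma)^5$, the image of a uniform point of $\F_q^m$ is within $\gamma/2$ of uniform.
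\end{lemma}

\emph{Proof.} The fiber product of $U$ with itself is smooth over $\mathbb A^e$, so each of its components dominates $\mathbb A^e$. Its generic fiber is geometrically irreducible. Hence its closure $V$ is absolutely irreducible, of dimension $2m-e$. It is a component of $\{\Phi(\vt\theta)=\Phi(\vt\theta')\}$, so its degree is at most $n!$. The estimate gives $|V(\F_q)|\le(1+\gamma^2/4)q^{2m-e}$.

Put $p(w)=\prob(\vt\theta\in U,\ \Phi(\vt\theta)=w)$. Its total mass is $1-\alpha$, with $\alpha\le n^2/q\le\gamma^2/16$. By Cauchy--Schwarz,
\begin{align*}
\Big(\sum_w|p(w)-q^{-e}|\Big)^2&\le q^e\sum_wp(w)^2-1+2\alpha\\
&\le\gamma^2/4+2\alpha .
\end{align*}
The distance is thus at most $\frac12\big(\alpha+\sqrt{\gamma^2/4+2\alpha}\big)\le\gamma/2$. \hfill$\square$

By Prop.~\ref{prop:basic}, it suffices to apply the lemma to $\Phi=\chi_A$ in (a), and to $\Phi=(\chi_A,a_r,b_r)$ in (b). Let $f=\prod_i(t-\lambda_i)$ be generic over $\overline{\F}_q$. Let $\mathcal X$ be the set of parameters over $\overline K$ with $\chi_A=f$. We first show that $\mathcal X$ is irreducible in both designs.

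The set $\mathcal X$ is cut out by $n$ equations and is finite over the space of off-diagonal parameters. So every component maps onto that space. In particular, it contains one of the $n!$ points $p_\sigma$ at which these parameters vanish and $a_v=\lambda_{\sigma(v)}$. At any point of $\mathcal X$ where the non-zero off-diagonal entries of $A$ form an acyclic graph, the Jacobian in $\vt a$ is a non-zero Vandermonde determinant. Such a point lies on a unique component. Call $\mathcal X_\sigma$ the component through $p_\sigma$.

In the edge design, take a simple directed cycle with vertex set $J$. Give weight $\omega$ to one of its edges, $1$ to its other edges, and $0$ to all remaining edges. Keep $a_v=\lambda_{\sigma(v)}$ outside $J$. The equation $\chi_A=f$ becomes
\begin{equation}\label{eq:curve}
\prod_{v\in J}(t-a_v)=g(t)+\omega,\quad g=\prod_{v\in J}(t-\lambda_{\sigma(v)}).
\end{equation}
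The polynomial $g$ is generic, of degree less than the characteristic. It therefore has simple critical points with distinct critical values, since $t^{|J|}+t$ does. For such a $g$, the Galois group of $g+\omega$ over $\overline K(\omega)$ is the full symmetric group \cite[Sect.~4.4]{Se}. So \eqref{eq:curve} defines an irreducible curve in $\mathcal X$.

The points of this curve with $\omega=0$ are acyclic. Scaling the weights to zero joins each of them to a point $p_{\sigma'}$ by a line in $\mathcal X$. Hence $\mathcal X_\sigma=\mathcal X_{\sigma'}$ whenever $\sigma$ and $\sigma'$ agree outside $J$. Every edge lies on a cycle, and the transpositions along edges generate all permutations. Thus $\mathcal X$ is irreducible. The Jacobian in $\vt a$ is the required minor, and (a) follows.

In the gain design, take an edge $uv$, and put $b_u=1$, $b_v=\omega$ and all other gains zero. This gives \eqref{eq:curve} with $J=\{u,v\}$. The curve is parametrized by $a_u$, so it is irreducible in every characteristic. As before, $\mathcal X$ is irreducible.

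Now consider the smooth map $(a_r,b_r):\mathcal X\cap U\to\mathbb A^2$. Choose a neighbor $v$ of $r$, and set
\[ a_v=\lambda_1+\lambda_2-a_r,\quad b_v=-\frac{(a_r-\lambda_1)(a_r-\lambda_2)}{b_r}. \]
Give the other nodes zero gains and the loop weights $\lambda_3,\dots,\lambda_n$. Then $\chi_A=f$. With $Q=\prod_{i\ge3}(t-\lambda_i)$, the derivatives of $\chi_A$ in $a_v$, in $b_v$ and in the loop weights of the other nodes are
\[ -(t-a_r)Q,\quad -b_rQ,\quad -f/(t-\lambda_i)\ \ (i\ge3). \]
They are linearly independent. This gives the required minor, and shows that the point lies in $U$.

The generic fiber of $(a_r,b_r)$ is therefore smooth, irreducible, and has a rational point. Its geometric components are disjoint and conjugate, and the one through that point is Galois-stable. So there is only one. This fiber is a base change of the generic fiber of $\Phi|_U$, which proves (b). \hfill$\blacksquare$

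\medskip
\textbf{Proof of Prop.~\ref{prop:cycle}}:
On the directed cycle, $\chi_A$ is $\prod_v(t-a_v)$ plus a constant. There are at most $q\binom{q+n-1}n\le2q^{n+1}/n!$ such polynomials, and $y$ is always annihilated by one of them. Under $\mathcal U_n$, the minimal polynomial of the sequence is $f$ except with probability at most $n/q$, by a union bound over the irreducible factors of $f$. So the same event has probability at most $2q/n!+n/q$. \hfill$\blacksquare$

\medskip
\textbf{Proof of Theorem~\ref{thm:galois}}:
Suppose that two prescribed eigenvalues are close and the off-diagonal entries are small. Two solutions then merge at a critical value of the gap. We define this value, show that it determines the graph, and deduce that it yields a single transposition.

Let $\mu_3,\mu_4,\dots$ be indeterminates. For $j\ge2$, put $K_j=\K(\mu_3,\dots,\mu_j)$ and $Q_j=\prod_{i=3}^j(t-\mu_i)$. Let $X$ be a symmetric $j\times j$ matrix of indeterminates with zero diagonal. Consider
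\begin{equation}\label{eq:gap}
\begin{gathered}
A=\diag(\rho+\delta,\rho-\delta,d_3,\dots,d_j)+X,\\
\chi_A=(t^2-\Delta)Q_j .
\end{gathered}
\end{equation}
This holds at $X=0$, $\delta=\rho=\Delta=0$, $d_i=\mu_i$. There, the derivatives of $\chi_A-(t^2-\Delta)Q_j$ in $\rho,\Delta,d_i$ are
\[ -2tQ_j,\qquad Q_j,\qquad -t^2Q_j/(t-\mu_i). \]
They form a basis of the polynomials of degree less than $j$. By the formal implicit function theorem, \eqref{eq:gap} determines $\rho$, the $d_i$ and $\Delta=\Delta_j(\delta,X)$ uniquely in $K_j[[\delta,X]]$.

Since $\Delta_j(\delta,0)=\delta^2$, the series $\Delta_j$ has a unique critical point in $\delta$ vanishing at $X=0$. Let $F_j(X)\in K_j[[X]]$ be the critical value, and $A_j(X)$ the matrix $A$ at that point. Exchanging nodes $1$ and $2$ does not change $F_j$. For $j=2$ we have $\Delta_2=\delta^2+X_{12}^2$, so $F_2=X_{12}^2$.

\begin{lemma}\label{lem:W}
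There is a symmetric matrix $W_j(X)$, with zero diagonal and commuting with $A_j(X)$, such that $dF_j=\tr(W_j\,dX)$.
\end{lemma}

\emph{Proof.} Work at the critical point. Let $\varphi$ be the linear functional on polynomials of degree less than $j$ that kills $\partial_\rho\chi_A$ and all $\partial_{d_i}\chi_A$, and has $\varphi(Q_j)=1$. Apply it to the entries of $\adj(tI-A)$ to obtain $W$. This is a polynomial in $A$.

Differentiating \eqref{eq:gap} and applying $\varphi$ gives $d\Delta=\tr(W\,dA)$. By the choice of $\varphi$, we have $W_{11}+W_{22}=0$ and $W_{ii}=0$ for $i\ge3$. Criticality gives $W_{11}-W_{22}=0$. \hfill$\square$

The next lemma describes how the last node disappears as its eigenvalue tends to infinity.

\begin{lemma}\label{lem:expand}
Let $j\ge3$, $\eta=1/\mu_j$ and $X=\left[\begin{smallmatrix}X_0&\vt s\\ \vt s^T&0\end{smallmatrix}\right]$. The coefficients of $F_j$ are regular at $\eta=0$. Modulo $\eta^3$,
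\begin{equation}\label{eq:expand}
\begin{split}
F_j(X)\equiv{}&F_{j-1}\big(X_0-\eta(\vt s\vt s^T)^\circ\big)\\
&-\eta^2\,\vt s^TA_{j-1}(X_0)W_{j-1}(X_0)\,\vt s .
\end{split}
\end{equation}
\end{lemma}

\emph{Proof.} Let $B$ be the leading block of $A$ of size $j-1$. Put $\psi=\vt s^T\adj(tI-B)\vt s$ and $d_j=\mu_j+e$. After multiplication by $-\eta$, equation \eqref{eq:gap} reads
\begin{equation}\label{eq:eta}
(1-\eta t+\eta e)\chi_B+\eta\psi=(1-\eta t)(t^2-\Delta)Q_{j-1}.
\end{equation}
The trace equation gives $e=-2\rho-\sum_{i=3}^{j-1}(d_i-\mu_i)$. With this substitution, the coefficients of $t^0,\dots,t^{j-2}$ in \eqref{eq:eta} form a system over $K_{j-1}[\eta]$. At $\eta=0$ it is the system \eqref{eq:gap} of size $j-1$, whose Jacobian is invertible. Hence the solution, its critical point and $F_j$ are regular at $\eta=0$.

Evaluating \eqref{eq:eta} at $t=1/\eta$ gives
\[ e=-\psi(1/\eta)/\chi_B(1/\eta)=-\eta\,\vt s^T\vt s+O(\eta^2). \]
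Divide \eqref{eq:eta} by $1-\eta t$. Modulo $\eta^3$, we obtain
\[ (t^2-\Delta)Q_{j-1}\equiv(1-\eta^2\vt s^T\vt s)\big(\chi_B+(\eta+\eta^2t)\psi\big). \]
The last factor is the determinant of $tI-B+(\eta+\eta^2t)\vt s\vt s^T$. Multiply this matrix on both sides by $I-\frac12\eta^2\vt s\vt s^T$. It follows that $(t^2-\Delta)Q_{j-1}\equiv\chi_{\tilde B}$, where
\[ \tilde B=B-\eta\,\vt s\vt s^T-\eta^2Y,\quad Y=\tfrac12(\vt s\vt s^TB+B\vt s\vt s^T). \]
By uniqueness in the implicit function theorem,
\[ \Delta_j(\delta,X)\equiv\Delta_{j-1}\big(\tilde\delta,\ X_0-\eta(\vt s\vt s^T)^\circ-\eta^2Y^\circ\big), \]
with $\tilde\delta=\frac12(\tilde B_{11}-\tilde B_{22})=\delta+O(\eta)$.

Passing from $\delta$ to $\tilde\delta$ does not change the critical value. Modulo $\eta^3$, a perturbation of order $\eta^2$ changes the critical value by its own value at the critical point for $\eta=0$. There $B=A_{j-1}(X_0)$. By Lemma~\ref{lem:W}, the change is $-\eta^2\tr(W_{j-1}Y)=-\eta^2\vt s^TA_{j-1}W_{j-1}\vt s$. \hfill$\square$

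For a weighted graph $L$ and a permutation $\sigma$, define the relabeled graph by $(\sigma L)_{\sigma(u)\sigma(v)}=L_{uv}$. Put $F_L=F_n(\eps L)\in K_n[[\eps]]$.

\begin{lemma}\label{lem:rigid}
Let $\tau=(1\,2)$. Let $L$ be a connected weighted graph with $L_{12}\ne0$ and $\tau L\ne L$. Then $F_L\ne0$, and every weighted graph $L'$ with $F_{L'}=F_L$ equals $L$ or $\tau L$.
\end{lemma}

\emph{Proof.} Elements of $\Omega\cup\{0\}$ are determined by their squares. We can therefore renumber the nodes $3,\dots,n$ so that $L_{13}^2\ne L_{23}^2$ and every leading $j\times j$ block $L_j$ is connected. Apply the same renumbering to $L'$.

\emph{Step 1.} We show by induction on $j$ that the entries of $W=W_j(\eps L_j)$ above the diagonal are linearly independent over $\K$.

We first record a consequence of this statement. Put
\[ h_u=\big(A_j(\eps L_j)W\big)_{uu}=\eps\sum_{v\le j}L_{uv}W_{uv}. \]
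Each $h_u$ is non-zero, because $L_j$ is connected. If $j=2$, then $h_1=h_2$. If $j\ge3$ and $u\ne v$, some edge leaves $\{u,v\}$, so $h_u$ and $h_v$ are linearly independent. A diagonal matrix of rank at most two has at most two non-zero entries. Hence:
\begin{quote}
$(\ast)$ Let $D$ be a diagonal $j\times j$ matrix over $\K$, of rank at most two, with $\sum_uD_{uu}h_u=0$. Then $\tr D=0$ if $j=2$, and $D=0$ if $j\ge3$.
\end{quote}

The statement holds for $j=2$, where $W_{12}=\eps L_{12}$. Assume it for $j-1$. Let $\vt s\ne\vt0$ be the last column of $L_j$, without its diagonal entry. A linear relation for $j$ says that the derivative of $F_j$ at $\eps L_j$ vanishes in some symmetric direction $\left[\begin{smallmatrix}N&\vt w\\ \vt w^T&0\end{smallmatrix}\right]$ with zero diagonal and entries in $\K$.

Differentiate \eqref{eq:expand} in this direction. The term in $\eta^0$ gives $N=0$, by induction. The term in $\eta^1$ then shows that
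\[ D=\vt s\vt w^T+\vt w\vt s^T \]
is diagonal. So the derivative of the first summand of \eqref{eq:expand} vanishes identically. The term in $\eta^2$ now gives $\sum_uD_{uu}h_u=0$, with the $h_u$ of $L_{j-1}$.

If $j\ge4$, then $(\ast)$ gives $D=0$, and so $\vt w=\vt0$. If $j=3$, we have $s_1w_2+s_2w_1=0$ and $s_1w_1+s_2w_2=0$. Since $s_1^2\ne s_2^2$, again $\vt w=\vt0$. This completes the induction.

\emph{Step 2.} Setting $\eta=0$ repeatedly in \eqref{eq:expand} shows that $F_L$ determines every $F_j(\eps L_j)$. The case $j=2$ gives $F_L\ne0$. If $F_{L'}=F_L$, it also gives $L'_{12}=L_{12}$.

Suppose that $L'_{j-1}=L_{j-1}$, and let $\vt s,\vt s'$ be the next columns of $L$ and $L'$. By Step 1, the term in $\eta^1$ of \eqref{eq:expand} shows that
\[ D=\vt s\vt s^T-\vt s'\vt s'^T \]
is diagonal. So the first summands of \eqref{eq:expand} agree for the two graphs, and the term in $\eta^2$ gives $\sum_uD_{uu}h_u=0$.

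For $j=3$, this means $s_1s_2=s_1's_2'$ and $s_1^2+s_2^2=s_1'^2+s_2'^2$. Hence $\vt s'$ is $(s_1,s_2)^T$ or $(s_2,s_1)^T$. In the second case, replace $L'$ by $\tau L'$, which does not change $F_{L'}$. For $j\ge4$, $(\ast)$ gives $D=0$, and so $\vt s'=\vt s$. By induction, $L'=L$ after at most this one replacement. \hfill$\square$

We now label the solutions. Let $\lambda_1,\dots,\lambda_n,\eps$ be indeterminates, and identify $f$ with $\prod_i(t-\lambda_i/\eps)$. For each weighted graph $L$, Hensel's lemma gives a unique $\vt d^L\in\K(\vt\lambda)[[\eps]]^n$ with $\vt d^L\equiv\vt\lambda\pmod\eps$ and
\[ \chi_{\diag(\vt d^L)+\eps L}=\prod_i(t-\lambda_i). \]
For each permutation $\sigma$, the vector with entries
\begin{equation}\label{eq:sheets}
a^\sigma_v=d^{\,\sigma S}_{\sigma(v)}/\eps
\end{equation}
is a simple solution of the equations defining $\Sol(S)$. These $n!$ vectors are distinct, so they are all the solutions. Two of them lie in the same $\Aut(S)$-orbit exactly when they have the same $\sigma S$. Thus $\Sol(S)/\Aut(S)$ is the set of relabelings of $S$.

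\begin{lemma}\label{lem:transp}
Let $L$ be a connected weighted graph, and let $\tau$ exchange the two ends of an edge of $L$, with $\tau L\ne L$. Fix finitely many weighted graphs $L'\notin\{L,\tau L\}$. Some automorphism of $\overline K$ over $K$ exchanges $d^L_v$ with $d^{\tau L}_{\tau(v)}$, after division by $\eps$, for all $v$, and fixes every $\vt d^{L'}/\eps$.
\end{lemma}

\emph{Proof.} We may assume that $\tau=(1\,2)$. Put $\bar\lambda=(\lambda_1+\lambda_2)/2$, $z=(\lambda_1-\lambda_2)/2$, and $\mu_i=\lambda_i-\bar\lambda$ for $i\ge3$. After translation by $\bar\lambda$, the equation for $\vt d^L$ is \eqref{eq:gap} with $X=\eps L$ and $\Delta=z^2$. We work in $K_n(\bar\lambda)((z))((\eps))$. This field contains $\K(\vt\lambda)((\eps))$ and the unique factorization domain $\mathcal R=K_n(\bar\lambda)[[z,\eps]]$.

For any weighted graph $T$, expanding at the critical point and taking the square root of a unit gives
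\[ \Delta_n(\delta,\eps T)=F_T+u^2, \]
with $u\in K_n[[\delta,\eps]]$ and $u\equiv\delta\pmod\eps$. Using $u$ as a coordinate, write the diagonal in \eqref{eq:gap} as $\vt p_0(u^2,\eps)+u\,\vt p_1(u^2,\eps)$.

Let $u_T=z\sqrt{1-F_T/z^2}$, expanded in $\eps$. Its square $z^2-F_T$ lies in the maximal ideal of $\mathcal R$, so we may substitute $u=\pm u_T$. Modulo $\eps$, the two resulting diagonals are $(\pm z,\mp z,\mu_3,\dots,\mu_n)$. By uniqueness in Hensel's lemma, after adding $\bar\lambda$ they are $(d^T_v)_v$ and $(d^{\tau T}_{\tau(v)})_v$. These vectors therefore have entries in $\mathcal R[u_T]$, and changing the sign of $u_T$ exchanges them.

By Lemma~\ref{lem:rigid}, $F_L\ne0$ and $F_L\ne F_{L'}$. The non-unit $z^2-F_L$ is squarefree in $\mathcal R$: a repeated prime factor would divide the derivative $2z$, and $z$ does not divide $F_L$. It is also coprime to each $z^2-F_{L'}$. Indeed, their difference is a unit times a power of $\eps$, and $\eps$ divides neither.

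So $z^2-F_L$ is not a square times a product of the elements $z^2-F_{L'}$. By Kummer theory, some automorphism over the fraction field of $\mathcal R$ sends $u_L$ to $-u_L$ and fixes every $u_{L'}$. It fixes $K$ and $\eps$. Restrict it to the field generated over $K$ by the solutions in question, and extend the restriction to $\overline K$. \hfill$\square$

Apply the lemma to a relabeling $L$ of $S_1$, with $L'$ running over all relabelings of $S_1,\dots,S_m$ other than $L$ and $\tau L$. We obtain an automorphism that acts on the relabelings of $S_1$ as the transposition of $L$ and $\tau L$, and fixes $\Sol(S_i)$ for $i\ge2$.

If $uv$ is an edge of $S_1$, the relabelings $\sigma S_1$ and $\sigma(u\,v)S_1$ are equal or are exchanged by such a transposition. Since $S_1$ is connected, the permutations $(u\,v)$ generate all permutations of the nodes. So our transpositions form a connected graph on the set of relabelings, and they generate its symmetric group. \hfill$\blacksquare$

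\medskip
\textbf{Proof of Theorem~\ref{thm:agent}}:
(a) Take $\K=\F_q$ and $\Omega=\{1\}$. By \eqref{eq:sheets}, the roots of $P_{\G,r}$ over $K$ are the elements $d^L_i/\eps$, where $(L,i)$ runs over the relabelings of $(\G,r)$. Its degree $N$ in $x$ is thus at most the number of these relabelings.

By finiteness of \eqref{eq:finite}, $d^L_i$ is integral over the polynomial ring generated by $\eps$ and the coefficients of $\prod_j(t-\lambda_j)$. So its minimal polynomial
\[ \eps^NP_{\G,r}(c_1/\eps,\dots,c_n/\eps^n,x/\eps), \]
written in those coefficients, has no denominators. Hence $P_{\G,r}$ is a polynomial of weighted degree at most $N$, where $c_j$ has weight $j$ and $x$ has weight $1$.

We claim that $P_{\G,r}=P_{\G',r'}$ implies $(\G,r)\cong(\G',r')$. This is clear if both graphs are complete. Otherwise, by symmetry, assume that $\G$ is not complete, and put $L=S_\G$. Then $r$ has a neighbor $v$ such that $\tau=(r\,v)$ is not an automorphism. Indeed, if there were none, $r$ and its neighbors would form a complete connected component.

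Equality of the polynomials gives $d^L_r=d^{L'}_i$ for some relabeling $(L',i)$ of $(\G',r')$. Second-order perturbation of the eigenvalues gives
\[ d^L_r=\lambda_r-\eps^2\sum_{u\ne r}\frac{L_{ru}}{\lambda_r-\lambda_u}+O(\eps^3). \]
So $i=r$, and $r$ has the same neighbors in $L$ and $L'$. This excludes $L'=\tau L$. If also $L'\ne L$, Lemma~\ref{lem:transp} gives an automorphism that moves $d^L_r/\eps$ and fixes $d^{L'}_r/\eps$, which is impossible. The claim follows.

The true rooted graph always passes the test in Algorithm~\ref{algo}. For any other candidate, consider
\[ \vt a\mapsto P_{\G',r'}\big(\vt c(\vt a),a_r\big), \]
with $\vt c(\vt a)$ computed on $\G$. This polynomial is non-zero, since otherwise the monic irreducible polynomials $P_{\G,r}$ and $P_{\G',r'}$ would share a root. Its degree is at most the number of relabelings of $(\G',r')$. These numbers add up to at most $n|\mathcal C|$. The Schwartz--Zippel lemma and Prop.~\ref{prop:basic} give (a).

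(b) Let $R$ be the number of isomorphism classes of connected graphs. A graph or its complement is connected, so $R\ge2^{\binom n2-1}/n!$.

The view takes at most $q^{2n+1}$ values. The success probability is therefore at most $q^{2n+1}/R$, which tends to $0$ if $q\le n^3$.

Suppose that $q>n^3$. By Prop.~\ref{prop:basic}, the view can be simulated from $(\chi_A,a_r)$, up to distance $n^2/q$, without knowing $\G$. This pair takes at most $q^{n+1}$ values. Under any graph, each value has probability at most $n!/q^n$. The success probability is thus at most $n!\,q/R+n^2/q$, which tends to $0$ under the stated bound on $q$. \hfill$\blacksquare$

\medskip
\textbf{Proof of Theorem~\ref{thm:listener}}:
By Prop.~\ref{prop:basic}, we may replace each trajectory by $\chi_A$. For a monic $f\in\F_q[t]$ of degree $n$, let $\nu_\G(f)$ count the $\vt a\in\F_q^n$ with $\chi_A=f$. Then $\nu_\G\le n!$, and $\nu_\G$ is the density of $\chi_A$ with respect to the uniform law.

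We use the Chebotarev theorem over finite fields, in the uniform form given in \cite{En}. For a finite \'etale cover of a non-empty open subset of $\mathbb A^n$, the Frobenius class at a uniform rational point is distributed as the class of a uniform element of a fixed coset of the geometric Galois group. The error is $O(q^{-1/2})$, with a constant depending only on the numbers of variables and equations and on their degrees.

Apply this to the union of the covers $\vt a\mapsto\chi_A$, one for each isomorphism class of connected graphs on $n$ nodes, outside their branch loci. Then $\nu_\G(f)$ is the number of fixed points of Frobenius on $\Sol(S_\G)$. A uniform element of the coset stays uniform when multiplied by any geometric automorphism. So Theorem~\ref{thm:galois}, with $\K=\overline{\F}_q$, gives the following property of such an element.
\begin{quote}
$(\ast\ast)$ Given its action on the solutions for all other graphs, its action on $\Sol(S_{\G'})/\Aut(\G')$ is a uniform permutation.
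\end{quote}

(a) By $(\ast\ast)$, for asymmetric graphs and uniform $f$, the pair $(\nu_\G(f),\nu_{\G'}(f))$ converges in law to $(Z_n,Z_n')$. The distance between the two laws of $\chi_A$ is $\frac12\E|\nu_\G-\nu_{\G'}|$. As $n\to\infty$, $Z_n$ converges with all moments to a Poisson variable of mean $1$, which gives the stated value.

(b) The listener returns a non-complete graph $\G'$ with $\nu_{\G'}>0$ on all $M$ polynomials. If there is none, it returns the complete graph. A non-complete true graph always passes this test.

Let $\G'$ be connected, non-complete and not isomorphic to $\G$. It has at least two relabelings. A uniform permutation of two or more points has a fixed point with probability at most $2/3$. By $(\ast\ast)$ and $\E\nu_\G=1$, the probability that $\G'$ passes one run is
\[ \E\big[\nu_\G\,1_{\{\nu_{\G'}>0\}}\big]\le\tfrac23+o(1). \]
Independence of the runs and a union bound give (b).

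(c) Almost all isomorphism classes of graphs are connected and asymmetric \cite{HP}. We may therefore restrict to these classes. Their number $R'$ satisfies $\log_2R'=(\frac12+o(1))n^2$.

For observed polynomials $f_1,\dots,f_M$, put $\Lambda_{\G'}=\prod_i\nu_{\G'}(f_i)$. Under $\G$, the variable $\log_2\Lambda_\G$ is a sum of $M$ independent terms. As $q\to\infty$, their mean tends to $\E[Z_n\log_2Z_n]$, and their variance tends to a limit bounded in $n$. By Chebyshev's inequality, in the stated order of limits,
\begin{align*}
\prob(\Lambda_\G\ge nR')&\to1&&\text{if }M\ge(\kappa+\gamma)n^2,\\
\prob(\Lambda_\G>R'/n)&\to0&&\text{if }M\le(\kappa-\gamma)n^2.
\end{align*}

In the first case, the listener returns a graph $\G'$ with $\Lambda_{\G'}\ge nR'$. For a wrong graph, the mean of $\Lambda_{\G'}$ under $\G$ is $(\E[\nu_\G\nu_{\G'}])^M$, which tends to $1$ as $q\to\infty$. By Markov's inequality, some wrong graph passes with probability at most $1/n+o(1)$.

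In the second case, take any decision rule. On the event $\Lambda_\G\le R'/n$, the law of the data under $\G$ is at most $R'/n$ times the uniform law. Averaging over the $R'$ graphs, the rule succeeds on this event with probability at most $1/n$. \hfill$\blacksquare$

\end{document}
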